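\documentclass[prl,aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\req}{\rho^{\rm eq}}

\begin{document}

\title{Thermalization and Decoherence in the Brownian Band Model\\
from a Single Rate Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Genway, Ho and Lee found that a small system, coupled to a quantum bath
by a Brownian banded random matrix, thermalizes and decoheres with a
Gaussian onset and an exponential tail. We derive their law from one
scalar rate equation. For a nondegenerate uncoupled spectrum and a class
of profiles including their square band, we prove an explicit error
bound for the averaged reduced density matrix. The bound is small until
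times at which the graininess of the spectrum is resolved, provided that
the state is narrow in energy, the bath density of states varies slowly
on the scale of the coupling and, as in the original derivation, sums
over levels may be replaced by integrals. For the square band, a wide
bath spectrum and bounded times, we also prove this last assumption.
\end{abstract}

\maketitle

Random couplings give solvable models of how a closed quantum system
brings its own parts to equilibrium. They underlie the eigenstate
thermalization hypothesis (ETH)~\cite{ETH}, and they also predict the
time course of relaxation. Prompted by numerics on Hubbard
clusters~\cite{GHL10}, Genway, Ho and Lee (GHL)~\cite{GHL} built up a
banded coupling by Dyson Brownian motion~\cite{Dyson}, and obtained one
function that governs both populations and coherences. They solve
coupled equations for two families of fourth moments of the eigenvector
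overlaps. To decouple them they use level repulsion and the anticipated
decay of the solution. The coherences need a further calculation.

Related laws have been derived for other ensembles from eigenvector
correlations~\cite{NP,DR}. Rigorous results for unbanded couplings were
obtained by Lebowitz, Lytova and Pastur~\cite{LLP} and, from a
two-resolvent law, by Erd\H{o}s, Henheik, Reker and Riabov~\cite{EHRR}.

In this Letter we prove the GHL law, in the ensemble for which it was
derived, by applying It\^o's formula to the propagator itself. The small
denominators cancel, and the decay rate appears at once. What remains is
a source term, which only has to be bounded. Like GHL, we need sums over
levels to be close to integrals. The error of that replacement is an
explicit term in our bound. For the square band and bounded times, the
Supplemental Material shows that it vanishes for a large bath.

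{\it The model.}--- The uncoupled Hamiltonian $H_0$ has $N$ eigenstates
$\ket{sb}$ with distinct energies $\varepsilon_s+\epsilon_b$, where $s$
labels the system and $b$ the bath. The coupling is accumulated in a
fictitious time $\tau$:
\begin{equation}\label{eq:model}
dH=\sum_{AB}\sqrt{c_{AB}}\,d\xi_{AB}\ket A\bra B,\qquad H(0)=H_0 .
\end{equation}
Here $\ket A$ and $E_1<\dots<E_N$ are the eigenstates and levels of
$H(\tau)$, $E_{AB}=E_A-E_B$ and $c_{AB}=c(E_{AB})\Delta$. The constant
$\Delta$ is the mean level spacing at the energy of interest. The
Hermitian Brownian matrix $\xi$ obeys
\begin{equation}\label{eq:noise}
d\xi_{AB}\,d\xi_{CD}=(\delta_{AD}\delta_{BC}
+\kappa\,\delta_{AC}\delta_{BD})\,d\tau ,
\end{equation}
with $\kappa=1$ under time-reversal symmetry and $\kappa=0$ otherwise.
The physical Hamiltonian is $H(1)=H_0+V$, and $\E$ denotes the ensemble
average.

The profile $c(E)\ge0$ is even and of bounded variation, with $c(0)>0$
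and $c(E)-c(0)=O(|E|)$. We take $c(E)/E^2$ to be nonincreasing for $E>0$.
(Section I of the Supplemental Material gives the bound without this
condition.) The main example is the square band of GHL, $c(E)=c$ for
$|E|<W$ and zero otherwise. We write $\TV$ for the total variation of a
function or a sequence, so that $\TV(f)=\sum_A|f_{A+1}-f_A|$.

{\it Central Result.}--- Let $\Psi$ be any initial unit vector, with
energy $E_0=\bra\Psi H_0\ket\Psi$ and width $\sigma=\|(H_0-E_0)\Psi\|$.
Let $\rho(t)$ be the reduced density matrix of $e^{-iH(1)t}\Psi$. The GHL
law reads
\begin{align}
\E\rho_{ss}(t)&\simeq p_s+[\rho_{ss}(0)-p_s]\,e^{-2\Lambda},
\label{eq:diag}\\
\E\rho_{ss'}(t)&\simeq\rho_{ss'}(0)\,
e^{-i(\varepsilon_s-\varepsilon_{s'})t}e^{-2\Lambda}\quad(s\ne s'),
\label{eq:off}\\
\Lambda&=\int_{-\infty}^{\infty}c(E)\,\frac{1-\cos Et}{E^2}\,dE .
\label{eq:Lambda}
\end{align}
The Gibbs weights are $p_s=\nu_b(E_0-\varepsilon_s)\Delta$, where $\nu_b$
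is the bath density of states. For the square band,
$\Lambda\simeq cWt^2$ when $Wt\ll1$ and $\Lambda\simeq\pi ct$ when
$Wt\gg1$.

Fix $t>0$. Three numbers measure the accuracy of the assumptions behind
this law. The first expresses that the Gibbs weights are well defined
near $E_0$. Divide the ordered levels of $H_0$ into consecutive
\emph{blocks} of at most $n$ levels, and choose an energy $L>0$. Let
$\eta$ be such that
\begin{equation}\label{eq:eta}
\sum_s\big|(\text{fraction of the block with label }s)-p_s\big|\le\eta
\end{equation}
for each block having a level within $L$ of $E_0$.

The second compares $t$ with $1/\Delta$. Put
\begin{equation}
k(E)=\frac{1+iEt-e^{iEt}}{E^2},\quad \gamma(E)=2c(E)\re k(E),
\end{equation}
with $k(0)=t^2/2$, and let $\theta=\Delta\TV(\gamma)/\Lambda$. By scaling,
$\TV(k)$ is a finite constant times $t^2$. For the square band $\Lambda$
is of order $c\min(Wt^2,t)$, so $\theta=O(\Delta t+\Delta/W)$.

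The third is the error made in replacing the level sum
\begin{equation}\label{eq:LA}
\Lambda_A=\sum_B(1+\kappa\delta_{AB})\,c_{AB}\,k(E_{AB})
\end{equation}
by its integral, which is $\Lambda$ because $\operatorname{Im}k$ is odd.
With $\Psi_A=\langle A|\Psi\rangle$, set
\begin{equation}\label{eq:delta}
\delta^2=\sup_{0\le\tau\le1}\E\sum_A|\Psi_A|^2\,|\Lambda_A/\Lambda-1|^2 .
\end{equation}

{\bf Theorem.} {\it Let $(p_s)$ be a probability vector satisfying
\eqref{eq:eta}, let $\req=\sum_sp_s\ket s\bra s$, and let
$\rho^0_{ss'}(t)=\rho_{ss'}(0)e^{-i(\varepsilon_s-\varepsilon_{s'})t}$.
In the model above, for every $t>0$,
\begin{multline}\label{eq:main}
\big\|\E\rho(t)-\req-e^{-2\Lambda}[\rho^0(t)-\req]\big\|_1\\
\le2\delta+n\theta+5\sqrt\theta+2\eta+\frac{4(\sigma+\E\|V\|)}{L}.
\end{multline}
Moreover, $\E\|V\|\le C\sqrt{c_*N\Delta}$, where $c_*=\sup c$ and $C$ is
an absolute constant.}

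The last two terms are small if the Gibbs weights vary slowly on the
scale $\sigma+\E\|V\|$. The terms in $\theta$ are small if $n\Delta\ll W$
and $t\ll1/(n\Delta)$. Smallness of $\delta$ is the step for which GHL
invoke spectral rigidity. Indeed, for the square band, suppose that each
interval $I\subset[E_A-W,E_A+W]$ holds $|I|/\Delta$ levels to within
$m\ge1$. Integration by parts gives
$|\Lambda_A-\Lambda|=O(m\Delta\TV(ck))$, that is,
\begin{equation}\label{eq:rigid}
|\Lambda_A/\Lambda-1|=O(m\Delta t+m\Delta/W).
\end{equation}
We thus recover their range $t\ll1/\Delta$, with the factors $n$ and $m$
recording the graininess that a continuum treatment neglects. GHL also
keep the Wigner--Dyson pair correlation $R(E)$ in \eqref{eq:Lambda}.
Since $\int|1-R|\,dE=O(\Delta)$, this changes $e^{-2\Lambda}$ only by
$O(\theta)$.

{\it Brownian Model.}--- The process \eqref{eq:model} is constructed from
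the Langevin equations~\cite{Dyson,WW}
\begin{align}
dE_A&=\sqrt{c_{AA}}\,d\xi_{AA}+\sum_{B\ne A}\frac{c_{AB}}{E_{AB}}\,d\tau,
\label{eq:dE}\\
d\ket A&=\sum_{B\ne A}\Big(\frac{\sqrt{c_{AB}}}{E_{AB}}\,d\xi_{BA}\ket B
-\frac{c_{AB}}{2E_{AB}^2}\,d\tau\ket A\Big).\label{eq:dA}
\end{align}
For constant $c$, Eq.~\eqref{eq:dE} has a unique solution, and its levels
never collide (Theorem 2.3 of Ref.~\cite{BY}). Our profile adds a bounded
drift, so by Girsanov's theorem there is a solution, unique in law, with
no collisions. It is independent of the off-diagonal noise. Given the
level paths, \eqref{eq:dA} is a linear equation with bounded coefficients
which preserves orthonormality. Following Ref.~\cite{BY}, we may therefore
condition on the level paths. We denote this average by $\E'$.

For a sequence $f$, write $\hat f=\sum_Af_A\ket A\bra A$. If $f$ is driven
by the levels alone, \eqref{eq:dA} and the It\^o product rule give
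\begin{multline}\label{eq:ito}
d\hat f=\sum_A[df_A+(\cL f)_A\,d\tau]\ket A\bra A\\
+\sum_{A\ne B}(\nabla f)_{AB}\,d\xi_{AB}\ket A\bra B,
\end{multline}
where
\begin{align*}
(\cL f)_A&=\sum_{B\ne A}\frac{c_{AB}}{E_{AB}^2}(f_B-f_A),\\
(\nabla f)_{AB}&=\sqrt{c_{AB}}\,\frac{f_A-f_B}{E_{AB}}=(\nabla f)_{BA}.
\end{align*}
The operator $\cL$ generates the random walk on levels of
Refs.~\cite{WW,BY}. It\^o calculus has been applied in a similar way to
the resolvent~\cite{ABB,SW}.

{\it Derivation.}--- Call a Hermitian operator $O$ \emph{balanced} if
$\|O\|\le1$ and its diagonal elements in the basis $\ket{sb}$ sum to zero
over each block. We first show that balanced observables are damped by
the factor $e^{-2\Lambda}$. We may assume $\delta\le1$, since the left
side of \eqref{eq:main} is at most $2$.

Take $f_A=e^{-iE_At}$, so that $\hat f$ is the propagator $U$. By
\eqref{eq:dE}, the drift of the bracket in \eqref{eq:ito} is $f_A$ times
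\[
-\frac{1+\kappa}{2}c_{AA}t^2+\sum_{B\ne A}c_{AB}
\Big(\frac{e^{iE_{AB}t}-1}{E_{AB}^2}-\frac{it}{E_{AB}}\Big)=-\Lambda_A .
\]
The singularities from the levels and from the eigenvectors have
cancelled. Hence
\begin{equation}\label{eq:dU}
dU=-\hat\Lambda U\,d\tau+\sum_{AB}\mu_{AB}\,d\xi_{AB}\ket A\bra B,
\end{equation}
where $\mu_{AB}=\mu_{BA}$ and
$|\mu_{AB}|^2=\gamma(E_{AB})\Delta\equiv\gamma_{AB}$, also for $A=B$. All
coefficients are bounded. By \eqref{eq:noise}, the mean
$u(\tau)=\E\langle U\Psi|O|U\Psi\rangle$ obeys the rate equation
\begin{multline}\label{eq:rate}
\partial_\tau u=-2\re\E\langle U\Psi|O|\hat\Lambda U\Psi\rangle
+\E\sum_{AB}\gamma_{AB}O_{AA}|\Psi_B|^2\\
+\kappa\,\E\sum_{AB}\gamma_{AB}O_{AB}\Psi_A\Psi_B^*,
\end{multline}
with $O_{AB}=\bra AO\ket B$.

By \eqref{eq:delta}, the first term is within $2\Lambda\delta$ of
$-2\Lambda u$. For the others put $X=\sum_{AB}\gamma_{AB}^2|\Psi_A|^2$.
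As $\gamma$ vanishes at infinity, $\gamma_{AB}\le\theta\Lambda/2$. Also
$\sum_B\gamma_{AB}\le2\re\Lambda_A$. Therefore
\begin{equation}\label{eq:X}
\E X\le\theta\Lambda^2(1+\delta)\le2\theta\Lambda^2 .
\end{equation}
The last sum in \eqref{eq:rate} has modulus at most $\sqrt X$ by the
Cauchy--Schwarz inequality, because $\sum_{AB}|O_{AB}|^2|\Psi_A|^2\le1$
and $\gamma_{AB}=\gamma_{BA}$. The middle sum is controlled by the
following lemma, which needs no information about the spacing of the
levels.

{\bf Lemma.} {\it Fix $\tau$, and let the real sequences $f,g$ depend only
on the level paths. If $O$ is balanced, then
\begin{gather}
|\E'\Tr O\hat f|\le n\TV(f),\label{eq:mean}\\
\big|\mathrm{Cov}'(\Tr O\hat f,\bra\Psi\hat g\ket\Psi)\big|
\le2\sqrt{\E'\|\hat f\Psi\|^2\,\E'\|\hat g\Psi\|^2}.\label{eq:cov}
\end{gather}}

{\it Proof.} Condition on the level paths. Extend $f$ to earlier times
$\tau'$ by solving $\partial_{\tau'}f=-\cL f$ backwards from $\tau$, and
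likewise $g$. By \eqref{eq:ito}, $\hat f$ and $\hat g$ are martingales.
Thus
\[
\E'\Tr O\hat f=\sum_Af_A(0)\,O_{AA}(0).
\]
The partial sums of $O_{AA}(0)$ have modulus at most $n$, and the full
sum is zero. Summation by parts bounds the right side by $n\TV(f(0))$.

To see that $\TV(f(0))\le\TV(f)$, we use a standard argument for monotone
Markov chains and difference schemes~\cite{mono}. The map $f\mapsto f(0)$
is a limit of products of matrices $1+\int_J\cL\,d\tau'$ over short
intervals $J$. Let $h^j$ be the step with $h^j_A=1$ for $A>j$ and
$h^j_A=0$ otherwise. Then
\begin{equation}\label{eq:step}
(\cL h^j)_A=\begin{cases}
\phantom{-}\sum_{B>j}c_{AB}/E_{AB}^2,&A\le j,\\[2pt]
-\sum_{B\le j}c_{AB}/E_{AB}^2,&A>j.
\end{cases}
\end{equation}
Both branches are nondecreasing in $A$, since $c(E)/E^2$ is
nonincreasing. For short $J$, each factor therefore maps $h^j$ to a
nondecreasing sequence in $[0,1]$, whose variation is at most $1$. It
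also fixes constants. As $f=f_1+\sum_j(f_{j+1}-f_j)h^j$, no factor
increases the variation. This proves \eqref{eq:mean}.

The covariance in \eqref{eq:cov} is the mean covariation of two
martingales. By \eqref{eq:noise} and \eqref{eq:ito}, it equals
\[
\E'\!\int_0^\tau\!\sum_{A\ne B}(\nabla f)_{AB}(\nabla g)_{AB}\,O_{BA}
(\Psi_A\Psi_B^*+\kappa\Psi_A^*\Psi_B)\,d\tau'.
\]
Now use $|O_{BA}|\le1$, the Cauchy--Schwarz inequality and the It\^o
isometry
\[
\E'\!\int_0^\tau\!\sum_{A\ne B}(\nabla f)_{AB}^2|\Psi_B|^2\,d\tau'
=\E'\|\hat f\Psi\|^2-\|\hat f(0)\Psi\|^2
\]
for both $f$ and $g$. This gives \eqref{eq:cov}.\hfill$\square$

For each $B$, apply the lemma with $f_A=\gamma_{AB}$ and
$g_A=\delta_{AB}$. Here $\TV(f)\le\theta\Lambda$, and the sums over $B$ of
$\|\hat f\Psi\|^2$ and $\|\hat g\Psi\|^2$ are $X$ and $1$. Summing over
$B$ with the Cauchy--Schwarz inequality gives
\[
\Big|\E'\sum_{AB}\gamma_{AB}O_{AA}|\Psi_B|^2\Big|
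\le n\theta\Lambda+2\sqrt{\E'X}.
\]
With \eqref{eq:X} and $3\sqrt2<5$, the rate equation becomes
$|\partial_\tau u+2\Lambda u|\le\Lambda(2\delta+n\theta+5\sqrt\theta)$.
Integrating it, we find
\begin{equation}\label{eq:decay}
2\,|u(1)-e^{-2\Lambda}u(0)|\le2\delta+n\theta+5\sqrt\theta .
\end{equation}

Now let $Q$ be any Hermitian system observable with $\|Q\|\le1$. Let
$\bar Q$ be diagonal in the basis $\ket{sb}$, and equal on each block to
the block average of $\bra sQ\ket s$. Then $Q=\bar Q+2O$ with $O$
balanced. The part $\bar Q$ is held at its thermal value by energy
conservation. Indeed, \eqref{eq:eta} gives, for every unit vector $\phi$,
\begin{equation}\label{eq:coarse}
|\bra\phi\bar Q\ket\phi-\Tr\req Q|\le\eta+2\|(H_0-E_0)\phi\|/L .
\end{equation}
For $\phi=e^{-iH_0t}\Psi$ the norm on the right is $\sigma$. For
$\phi=e^{-iH(1)t}\Psi$ it is at most
$\|(H(1)-E_0)\Psi\|+\|V\|\le\sigma+2\|V\|$. Adding these two errors to
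\eqref{eq:decay} and maximizing over $Q$ proves \eqref{eq:main}.

It remains to bound $V$. With an independent copy $\xi'$ of the noise, put
\[
V'=\int_0^1\sum_{AB}\sqrt{c_*\Delta-c_{AB}}\;d\xi'_{AB}\ket A\bra B .
\]
The increments of $V+V'$ have a constant covariance that does not depend
on the basis. By L\'evy's characterization, $V+V'$ is a GOE or GUE matrix
with off-diagonal variance $c_*\Delta$, and such a matrix has mean norm
at most $C\sqrt{c_*N\Delta}$~\cite{Tao}. Since $V'$ has zero mean given
$V$, Jensen's inequality gives $\E\|V\|\le\E\|V+V'\|$. This completes the
proof of the theorem.\hfill$\square$

{\it Discussion.}--- Populations and coherences decay at the same rate
because \eqref{eq:dU} damps the whole propagator, and the weight that the
noise puts back is spread too smoothly over the levels for a balanced
observable to detect it. We needed no equations of motion for individual
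fourth moments, no pair correlation function and no ansatz for the
solution.

The lemma also contains the energy-averaged form of ETH. Take $f=1/m$ on
$m$ consecutive levels and zero elsewhere. By \eqref{eq:mean} and
\eqref{eq:coarse}, the average of $\E\bra AQ\ket A$ over these levels
differs from $\Tr\req Q$ by at most
$4n/m+\eta+2\E(\max_A|E_A-E_0|+\|V\|)/L$, with the maximum taken over the
same levels.

Two limitations are shared with Ref.~\cite{GHL}. First, the ensemble is
banded in the instantaneous eigenbasis. It coincides with a Gaussian
coupling fixed in the eigenbasis of $H_0$ when $c$ is constant. For a
finite band GHL offer it only as an approximation to that coupling, for
which Dabelow and Reimann find a different relaxation
function~\cite{DR}. We claim nothing about the accuracy of this
approximation. Second, smallness of $\delta$ remains an assumption at
times that diverge with $1/\Delta$, and for profiles other than the
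square band. For the square band, Section II of the Supplemental Material
removes it on every bounded time interval, which covers both the Gaussian
onset and the exponential tail.

\onecolumngrid
\section{Supplemental Material}

Neither section below is used in the proof of the theorem.

\subsection{I. Profiles that are not monotone}

Monotonicity of $c(E)/E^2$ entered only after \eqref{eq:step}. In general,
let $G(x)$ be the positive variation of $c(E)/E^2$ on
$\{E>0:E\ge x\}$, and put
\[
\chi=2\Delta\sup_{\tau,j}\sum_BG(|E_{jB}|).
\]
The decreases within the two branches of \eqref{eq:step} add up to at most
$\chi/2$. The variation of a sequence is its net rise plus twice its
decreases. So a factor $1+\int_J\cL\,d\tau'$ maps each step to a sequence
of variation at most $1+\chi|J|$, and $\TV(f(0))\le e^\chi\TV(f)$. The
theorem therefore holds with $n\theta$ replaced by $n\theta\,\E e^\chi$.

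If $c$ has compact support and is Lipschitz near zero, then $c(E)/E^2$
decreases near zero, and $G$ is bounded with compact support. In that case
$\chi$ is at most a constant times $\Delta$ times the largest number of
levels within one bandwidth. This is of order one when the level density
is of order $1/\Delta$, as GHL assume.

\subsection{II. The limit of a large bath}

Here all hypotheses concern $H_0$ and the initial state.

\medskip
{\bf Corollary.} {\it Take the square band, with $c$, $W$ and the number
of system states fixed. Let $\Delta\to0$ and let the bath bandwidth
$D\to\infty$, with $\Delta\log N\to0$ and $\sigma$ bounded. Let
$\nu_b(\epsilon)=\varrho(\epsilon/D)/\Delta$ for a fixed bounded
integrable $\varrho\ge0$, and suppose that the number of bath levels in an
interval $I$ is $\int_I\nu_b+o(1/\Delta)$, uniformly in $I$. Suppose that
each $(E_0-\varepsilon_s)/D$ tends to a continuity point $x_s$ of
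$\varrho$, and normalize $\Delta$ so that the numbers $p_s=\varrho(x_s)$
sum to one. Then the errors in \eqref{eq:diag} and \eqref{eq:off} tend to
zero, uniformly on every bounded time interval.}

\medskip
{\it Proof.} Set $W=1$ and $E_0=0$, and let $0<t\le T$. Choose
$L=D^{3/4}$, and blocks of $n$ levels with $n\Delta\to0$ so slowly that
$n$ dominates the counting error. Then $\eta\to0$ and $n\theta\to0$. Since
$N\Delta=O(D)$, the last term of \eqref{eq:main} also tends to zero. We
have to show that $\delta\to0$.

By hypothesis there is a constant $M\ge2$ such that
\begin{equation}\label{eq:count}
\Delta\,\#\{A:E_A(0)\in I\}\le\tfrac12M|I|+o(1),\qquad
\Delta\,\#\{A:E_A(0)\in I\}=|I|+o(1).
\end{equation}
The first holds uniformly over all intervals, and the second uniformly
over intervals in any fixed bounded set. We propagate these estimates by a
comparison argument of the kind familiar for Dyson Brownian
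motion~\cite{BDLL}. It rests on the force $K(E)=c(E)/E$ being odd, and
nonnegative and nonincreasing for $E>0$.

\medskip
{\it Comparison.} Let $y_1<\dots<y_q$, $q\le N$, satisfy $E_A(0)\le y_A$
and $\Delta\sum_{B\le q,\,B\ne A}K(y_A-y_B)\le v$ for all $A\le q$. Put
$z_A=E_A-y_A-v\tau$ and $Z=\sum_{A\le q}e^{\lambda z_A}$, with
$\lambda>0$. The levels above $q$ push downwards. By \eqref{eq:dE}, the
drift of $Z$ is therefore at most
\[
\lambda^2c\Delta Z+\lambda\Delta\sum_{B<A\le q}
(e^{\lambda z_A}-e^{\lambda z_B})\,[K(E_{AB})-K(y_A-y_B)].
\]
Every summand is nonpositive, because $z_A-z_B=E_{AB}-(y_A-y_B)$. So
$e^{-\lambda^2c\Delta\tau}Z$ is a positive supermartingale, with
$Z(0)\le N$. For $a>0$, the maximal inequality with $\lambda=a/(2c\Delta)$
gives
\begin{equation}\label{eq:comp}
\mathbb P\big(E_A(\tau)>y_A+v\tau+a\text{ for some }A\le q,\ \tau\le1\big)
\le Ne^{-a^2/(4c\Delta)}.
\end{equation}

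{\it A slow barrier.} Fix $a>0$ with $e^{3a}\le2$. Let
$r(y)=\min(M,e^{-ay})$, and define $Y(x)$ for $x<1/a$ by
$\int_0^{Y(x)}r=x$. Then $Y(x)\ge x$ always, and $Y(x)\ge x/M-C_a$ for
$x\le0$, where $C_a=(\log M)/a$. Let $\ell$ be the largest integer with
$\ell\Delta<1/a$. For a real $\beta$ and an index $j$ with
$q=j+\ell\le N$, take
\[
y_A=\beta+Y((A-j)\Delta),\qquad A\le q .
\]
We claim that $v=9acM+2c\Delta$ is admissible. Suppose that the $i$th
point below $y_A$ is at distance $d<1$. Since $r$ is nonincreasing and
$r(y+2d)\ge e^{-3ad}r(y-d)$, the integral of $r$ over
$[y_A,y_A+de^{3ad}]$ is at least its integral over $[y_A-d,y_A]$. Hence
the $i$th point above $y_A$ exists, at a distance $d'\le de^{3ad}$. Pair
these two points, and note that the $y$'s are at least $\Delta/M$ apart.

If $d'<1$, the pair contributes $c\Delta(1/d-1/d')\le3ac\Delta$ to the
force, and there are at most $M/\Delta$ such pairs. If $d'\ge1$, then
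$d\ge e^{-3a}\ge\max(\frac12,1-3a)$. Such a pair contributes at most
$2c\Delta$, and there are at most $3aM/\Delta+1$ of them. The unpaired
points exert no upward force. This proves the claim.

\medskip
{\it Level densities.} Write $x=(A-j)\Delta$. By \eqref{eq:count},
$E_A(0)-E_j(0)\le2x/M+o(1)$ for all $x\le0$. If $E_j(0)$ and $x$ stay
bounded, then $E_A(0)-E_j(0)=x+o(1)$. We use the barrier in two ways.

First let $E_j(0)$ lie in a fixed bounded set, and take $\beta=E_j(0)+a$.
For small $\Delta$ we have $E_A(0)\le y_A$, by the first estimate when
$x\le-MC_a$ and by the second otherwise. Apply \eqref{eq:comp} and its
mirror image under $E\to-E$, and sum the probabilities over $j$. As $a$ is
arbitrary and $\Delta\log N\to0$, all these levels move by $o(1)$,
uniformly in $\tau$ and in probability. The other levels cannot cross
them. So the second estimate in \eqref{eq:count} persists for $\tau\le1$.
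By \eqref{eq:rigid}, for every fixed $E_*$,
\begin{equation}\label{eq:local}
\sup_{t\le T}\ \sup_{\tau\le1}\ \max_{|E_A|\le E_*}
|\Lambda_A/\Lambda-1|\to0\quad\text{in probability.}
\end{equation}

Next fix $a$, let $j\le N-\ell$ be arbitrary, and take
$\beta=E_{j+\ell}(0)+C_a+1$. Again $E_A(0)\le y_A$. Outside an event
$\Omega$ of probability at most $2N^2e^{-a^2/(4c\Delta)}$, we obtain
\[
E_{j-\ell}(0)-C'\le E_j(\tau)\le E_{j+\ell}(0)+C'
\]
for a constant $C'$ and all $\tau\le1$, each inequality holding whenever
its indices exist. If $j-i>2\ell$ and $E_j(\tau)-E_i(\tau)\le2$, it follows
that $E_{j-\ell}(0)-E_{i+\ell}(0)\le2+2C'$, and so $j-i=O(1/\Delta)$ by
\eqref{eq:count}. Thus $w=\sup_{\tau,A}\sum_Bc_{AB}$ is bounded by a
constant outside $\Omega$. On $\Omega$ we have $w\le cN\Delta$, so
$\E[(1+w^2)1_\Omega]\to0$.

\medskip
{\it Conclusion.} We have $|\Lambda_A|\le wt^2$, while $\Lambda/t^2$ is
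bounded below for $t\le T$. Hence $\Omega$ contributes $o(1)$ to
\eqref{eq:delta}, and $|\Lambda_A/\Lambda-1|$ is bounded outside $\Omega$.
The levels with $|E_A|\le E_*$ contribute $o(1)$ by \eqref{eq:local}. For
the others, the It\^o isometry applied to \eqref{eq:model} gives
\[
\E\sum_AE_A^2|\Psi_A|^2=\E\|H(\tau)\Psi\|^2\le\sigma^2+2\E w=O(1),
\]
so they contribute $O(E_*^{-2})$. Letting $\Delta\to0$ and then
$E_*\to\infty$ shows that $\delta\to0$, uniformly for
$t\le T$.\hfill$\square$

\end{document}
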